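# A Short Proof of the Relative Loss Bounds for Single Neurons

Claude

*Autonomous unpublished manuscript*

***Abstract*— Helmbold, Kivinen, and Warmuth bounded the worst-case matching loss of a single neuron trained by gradient descent or by exponentiated gradient. We derive their bounds for both algorithms by integrating one comparison of two slopes. The three resulting integrals account for the loss of the learner, the loss of the comparison vector, and the decrease of a potential. The argument uses no regret bound for linearized losses, no self-bounding inequality, and no Hoeffding or Pinsker inequality. It halves the last term in three of the four original bounds. It also establishes the fourth with its stated constant 4, where the original proof and the textbook argument give 16/3.**

***Index Terms*— Exponentiated gradient, gradient descent, matching loss, relative loss bounds, Young's inequality.**

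## I. Introduction

A *neuron* with weight vector $\boldsymbol w\in\mathbf R^N$ and *transfer function* $\phi$ maps an instance $\boldsymbol x\in\mathbf R^N$ to $\phi(\boldsymbol w\cdot\boldsymbol x)$. We call $\boldsymbol w\cdot\boldsymbol x$ its *activation*. Throughout, $\phi$ is differentiable on $\mathbf R$ and $0<\phi'\le Z$. A prediction $\hat y$ of an outcome $y$ is charged the *matching loss*

$$L_\phi(y,\hat y)=\int_{\phi^{-1}(y)}^{\phi^{-1}(\hat y)}(\phi(a)-y)\,da. \tag{1}$$

The identity function gives the square loss, and the logistic function gives the entropic loss.

An *on-line algorithm* $A$ reads a sequence $S=((\boldsymbol x_1,y_1),\dots,(\boldsymbol x_\ell,y_\ell))$ one example at a time. In trial $t$ it predicts $\hat y_t=\phi(\boldsymbol w_t\cdot\boldsymbol x_t)$, sees $y_t$, and updates its weights. A *relative loss bound* compares the totals

$$\mathrm{Loss}_\phi(A,S)=\sum_{t=1}^\ell L_\phi(y_t,\hat y_t),\qquad \mathrm{Loss}_\phi(\boldsymbol u,S)=\sum_{t=1}^\ell L_\phi(y_t,\phi(\boldsymbol u\cdot\boldsymbol x_t))$$

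for a fixed comparison vector $\boldsymbol u$. The main results of Helmbold, Kivinen, and Warmuth [6, Theorems 1 and 2] are such bounds for gradient descent (GD) and for exponentiated gradient with positive and negative weights (EG$^\pm$).

We give one short proof for both. During an update, the activation on the current instance changes at a bounded rate. The function $\phi^{-1}$, on the other hand, has slope at least $1/Z$. Putting these two facts into a single inequality and integrating it gives the loss bound.

The bounds of [6] extend earlier ones for the square loss [1], [7]. Kivinen and Warmuth [8] unified the analysis of the two algorithms using Bregman divergences. The simplest earlier proof known to us combines a regret bound for linear losses with the self-bounding property of smooth losses; see [2, Ch. 11], [10], and [13]. Gao, He, and Udell [4] recently sharpened this approach.

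Our ingredients also have a history. The additive form of the algorithms and the associated potentials come from [5] and [8], and the description of EG$^\pm$ as a mean appears in [14]. Following a potential continuously through an update is the method of Sorin [12] and of Kwon and Mertikopoulos [9]. Young's inequality was used to bound the comparison loss by Shalev-Shwartz and Singer [11] and, explicitly in place of linearization, by Chen and Orabona [3]. What we add is to use only a suitable fraction of the prediction error in Young's inequality, and to compare the integrands directly. This removes the separate second-order estimates of the earlier proofs.

Section II rewrites the loss and Section III the algorithms. Section IV states the bounds and compares the proofs, and Section V poses two questions. The Appendix contains the proofs, which rely on no cited result.

## II. The Matching Loss as an Area

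The integral (1) for $L_\phi(y,\phi(r))$ is the area enclosed by the graph of $\phi$, the horizontal line at $y$, and the vertical line at $r$. Slicing this region horizontally gives $\int_y^{\phi(r)}(r-\phi^{-1}(q))\,dq$. The integrand is positive for $q<\phi(r)$ and negative for $q>\phi(r)$, so moving the upper limit in either direction decreases the integral. Hence, for every $m$ in the range of $\phi$,

$$\int_y^m\bigl(r-\phi^{-1}(q)\bigr)\,dq\le L_\phi(y,\phi(r)),\qquad\text{with equality for } m=\phi(r). \tag{2}$$

This is Young's inequality. The integrals are oriented, so no ordering of $y$, $m$, and $\phi(r)$ is assumed.

Outcomes are taken from the range of $\phi$. They may also be endpoints of the range at which (1) converges, such as $0$ and $1$ for the logistic function. The area argument and the proofs below cover this case without change.

## III. The GD and EG$^\pm$ Algorithms

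Both algorithms have a learning rate $\eta>0$ and can be written in the *additive form*

$$\boldsymbol s_1=\boldsymbol 0,\qquad \boldsymbol w_t=W(\boldsymbol s_t),\qquad \boldsymbol s_{t+1}=\boldsymbol s_t-\eta(\hat y_t-y_t)\boldsymbol x_t. \tag{3}$$

For GD with start vector $\boldsymbol w_1$, the map is $W(\boldsymbol s)=\boldsymbol w_1+\boldsymbol s$.

For EG$^\pm$ with scaling factor $U>0$, let $V$ consist of the $2N$ vectors that are $\pm U$ times a standard basis vector. The algorithm keeps a probability distribution on $V$, initially uniform, and uses its mean as the weight vector. After trial $t$ it multiplies the probability of $\boldsymbol v$ by $\exp(-\eta(\hat y_t-y_t)\,\boldsymbol v\cdot\boldsymbol x_t)$ and renormalizes. This is (3) with

$$W(\boldsymbol s)=\sum_{\boldsymbol v\in V}\pi_{\boldsymbol s}(\boldsymbol v)\,\boldsymbol v,\qquad \pi_{\boldsymbol s}(\boldsymbol v)=\frac{\exp(\boldsymbol v\cdot\boldsymbol s)}{\sum_{\boldsymbol v'\in V}\exp(\boldsymbol v'\cdot\boldsymbol s)}. \tag{4}$$

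## IV. Relative Loss Bounds for GD and EG$^\pm$

Each theorem has a simple bound, and a tuned bound whose learning rate depends on an upper bound $K$ for the comparison loss. The constants $X$, $U$, and $K$ are positive.

***Theorem 1:*** Suppose that $\|\boldsymbol x_t\|_2\le X$ for all $t$, and let $\boldsymbol w_1,\boldsymbol u\in\mathbf R^N$. With $\eta=1/(2X^2Z)$,

$$\mathrm{Loss}_\phi(\mathrm{GD},S)\le 2\,\mathrm{Loss}_\phi(\boldsymbol u,S)+\|\boldsymbol u-\boldsymbol w_1\|_2^2X^2Z. \tag{5}$$

Suppose further that $\mathrm{Loss}_\phi(\boldsymbol u,S)\le K$ and $\|\boldsymbol u-\boldsymbol w_1\|_2\le U$. With $z=(UX)^2Z/(2K)$ and $\eta=(\sqrt{z^2+z}-z)/(X^2Z)$,

$$\mathrm{Loss}_\phi(\mathrm{GD},S)\le \mathrm{Loss}_\phi(\boldsymbol u,S)+UX\sqrt{2KZ}+(UX)^2Z. \tag{6}$$

***Theorem 2:*** Suppose that $\|\boldsymbol x_t\|_\infty\le X$ for all $t$, and let $\|\boldsymbol u\|_1\le U$, where $U$ is the scaling factor of EG$^\pm$. With $\eta=1/(4(UX)^2Z)$,

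$$\mathrm{Loss}_\phi(\mathrm{EG}^\pm,S)\le \tfrac43\,\mathrm{Loss}_\phi(\boldsymbol u,S)+4(UX)^2Z\ln(2N). \tag{7}$$

Suppose further that $\mathrm{Loss}_\phi(\boldsymbol u,S)\le K$ and $D\ge\ln(2N)$. With $z=(UX)^2ZD/K$ and $\eta=(\sqrt{z^2+z}-z)/((UX)^2Z)$,

$$\mathrm{Loss}_\phi(\mathrm{EG}^\pm,S)\le \mathrm{Loss}_\phi(\boldsymbol u,S)+2UX\sqrt{KZD}+2(UX)^2ZD. \tag{8}$$

The learning rates are those of [6]. Bound (7) is as stated there. In (5), (6), and (8) with $D=\ln(2N)$, the last term is half of the original one and the other terms are unchanged.

The tuned EG$^\pm$ statement in [6] calls $D$ arbitrary but has $\ln(2N)$ in its conclusion. It must be read with $D=\ln(2N)$, since it cannot hold for every $D>0$. To see this, take $\phi(a)=a$, $N=U=1$, and $\ell$ copies of the example $(1,1)$. The weight $u=1$ has no loss. As $D\to0$ with $K$ fixed, $\eta\to0$ and the algorithm's loss tends to $\ell/2$, which is unbounded in $\ell$.

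All four bounds follow from Lemma 3 in the Appendix, which gives

$$\mathrm{Loss}_\phi(A,S)\le\frac{\mathrm{Loss}_\phi(\boldsymbol u,S)}{1-\theta}+\frac{P(\boldsymbol 0)}{\eta},\qquad\text{where }\theta=\eta BZ<1. \tag{9}$$

For GD we have $B=X^2$ and $P(\boldsymbol 0)=\frac12\|\boldsymbol u-\boldsymbol w_1\|_2^2$. For EG$^\pm$ we have $B=(UX)^2$ and $P(\boldsymbol 0)=\ln(2N)$. Bounds of this form were known for the square loss [1], [7].

Neither coefficient in (9) can be reduced in general, for any $\theta\in(0,1)$. Take $\phi(a)=a$ and $N=X=Z=1$, run GD from $w_1=0$ on the single example $(1,1)$, and let $u=\eta=\theta$. Then (9) reads $\frac12\le\frac{1-\theta}2+\frac\theta2$.

For comparison, write $\delta_t=\hat y_t-y_t$. The textbook argument [2], [10], [13] has four steps:

1. Replace each loss by its tangent, using convexity.
2. Bound the regret for the tangents by $P(\boldsymbol 0)/\eta+(\eta B/2)\sum_t\delta_t^2$. For EG$^\pm$ this takes Hoeffding's lemma, Pinsker's inequality, or a similar second-order estimate.
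3. Prove the self-bounding inequality $\delta_t^2\le 2ZL_\phi(y_t,\hat y_t)$, another second-order estimate.
4. Solve for the algorithm's loss, which now occurs on both sides.

The result, as in the Appendix of [6], is (9) with *both* terms divided by $1-\theta$. This suffices for three of the four original bounds, but it gives $16/3$ in place of the $4$ in (7). One can recover (9) by lengthening the argument. In step 1, keep the term $-(\hat y_t-\phi(\boldsymbol u\cdot\boldsymbol x_t))^2/(2Z)$ supplied by the stronger convexity inequality used in [4]. Then complete a square and apply step 3 at $\boldsymbol u$.

Our proof uses the same information about $\phi$ and $W$, but uses it once, before integrating. The single comparison (11) below, together with (2), replaces all four steps and this repair.

## V. Open Problems

The example of equality in (9) concerns GD. We do not know the smallest coefficient that can replace $4$ in (7) at the given learning rate.

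Our proof needs the slope of $\phi^{-1}$ only between $y_t$ and $\hat y_t$. For a saturated logistic neuron that predicts well, this slope is far larger than $1/Z$. Can that slack be turned into better worst-case bounds for the same algorithms?

## Appendix A
## Proofs of the Bounds

### A.1. A Cumulative Loss Bound from Two Slopes

***Lemma 3:*** Let $A$ have the form (3) with $W$ continuously differentiable, and fix $\boldsymbol u$. Suppose that a function $P$ and a constant $B>0$ satisfy, for all $\boldsymbol s$ and $t$,

$$P(\boldsymbol s)\ge0,\qquad \nabla P(\boldsymbol s)=W(\boldsymbol s)-\boldsymbol u,\qquad \frac{d}{dh}\,\boldsymbol x_t\cdot W(\boldsymbol s+h\boldsymbol x_t)\Big|_{h=0}\le B. \tag{10}$$

If $\theta=\eta BZ<1$, then (9) holds.

*Proof:* Fix a trial $t$, and put $\delta=\hat y_t-y_t$, $r=\boldsymbol u\cdot\boldsymbol x_t$, and $c=1-\theta$. Define

$$p(\tau)=\boldsymbol x_t\cdot W(\boldsymbol s_t-\tau\eta\delta\boldsymbol x_t),\qquad g(\tau)=\phi^{-1}(y_t+\tau\delta).$$

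The function $-\delta p$ has slope at most $\eta B\delta^2=\theta\delta^2/Z$, and $\delta g$ has slope at least $\delta^2/Z$. Since $\tau-c\tau=\theta\tau$, for $0<\tau\le1$ we get

$$\delta\bigl(p(0)-p(\tau)\bigr)\le\frac{\theta\tau\delta^2}{Z}\le\delta\bigl(g(\tau)-g(c\tau)\bigr). \tag{11}$$

Rearrange the outer inequality and integrate:

$$\int_0^1\delta\bigl(p(0)-g(\tau)\bigr)\,d\tau\le\int_0^1\delta\bigl(r-g(c\tau)\bigr)\,d\tau+\int_0^1\delta\bigl(p(\tau)-r\bigr)\,d\tau.$$

In the first integral, substitute $q=y_t+\tau\delta$. As $\phi(p(0))=\hat y_t$, the integral equals $L_\phi(y_t,\hat y_t)$ by (2). In the second, substitute $q=y_t+c\tau\delta$. It is at most $L_\phi(y_t,\phi(r))/c$, by (2) with $m=y_t+c\delta$. The third integrand is the derivative of $-P(\boldsymbol s_t-\tau\eta\delta\boldsymbol x_t)/\eta$, by (10). Therefore

$$L_\phi(y_t,\hat y_t)\le\frac{L_\phi(y_t,\phi(\boldsymbol u\cdot\boldsymbol x_t))}{1-\theta}+\frac{P(\boldsymbol s_t)-P(\boldsymbol s_{t+1})}{\eta}.$$

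Sum over $t$ and use $P(\boldsymbol s_{\ell+1})\ge0$. □

***Lemma 4:*** Assume (10), and let $K,D>0$ satisfy $\mathrm{Loss}_\phi(\boldsymbol u,S)\le K$ and $P(\boldsymbol 0)\le D$. With $z=BZD/K$ and $\eta=(\sqrt{z^2+z}-z)/(BZ)$,

$$\mathrm{Loss}_\phi(A,S)\le\mathrm{Loss}_\phi(\boldsymbol u,S)+2\sqrt{KBZD}+2BZD.$$

*Proof:* Squaring $\theta+z=\sqrt{z^2+z}$ gives $\theta^2=z(1-2\theta)\le z(1-\theta)^2$. Thus $\theta<\frac12$, $\;z/\theta=\theta+2z$, and $\theta\le\theta/(1-\theta)\le\sqrt z$. Since $D/\eta=Kz/\theta$, (9) yields

$$\mathrm{Loss}_\phi(A,S)-\mathrm{Loss}_\phi(\boldsymbol u,S)\le K\Bigl(\frac{\theta}{1-\theta}+\theta+2z\Bigr)\le2K\sqrt z+2Kz.\qquad\square$$

### A.2. The Gradient Descent Algorithm

*Proof of Theorem 1:* Take $P(\boldsymbol s)=\frac12\|\boldsymbol w_1+\boldsymbol s-\boldsymbol u\|_2^2$. The last derivative in (10) equals $\|\boldsymbol x_t\|_2^2$, so (10) holds with $B=X^2$. Lemma 3 with $\theta=\frac12$ gives (5), and Lemma 4 with $D=U^2/2$ gives (6). □

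### A.3. The Exponentiated Gradient Algorithm

*Proof of Theorem 2:* Take

$$P(\boldsymbol s)=\ln\Bigl(\sum_{\boldsymbol v\in V}\exp(\boldsymbol v\cdot\boldsymbol s)\Bigr)-\boldsymbol u\cdot\boldsymbol s.$$

Then $\nabla P=W-\boldsymbol u$ and $P(\boldsymbol 0)=\ln(2N)$. Keeping only the largest term of the sum shows that $P(\boldsymbol s)\ge U\|\boldsymbol s\|_\infty-\boldsymbol u\cdot\boldsymbol s\ge0$. By the quotient rule applied to (4), the last derivative in (10) equals

$$\sum_{\boldsymbol v\in V}\pi_{\boldsymbol s}(\boldsymbol v)(\boldsymbol v\cdot\boldsymbol x_t)^2-\bigl(W(\boldsymbol s)\cdot\boldsymbol x_t\bigr)^2.$$

Since $|\boldsymbol v\cdot\boldsymbol x_t|\le UX$, (10) holds with $B=(UX)^2$. Lemma 3 with $\theta=\frac14$ gives (7), and Lemma 4 gives (8). □
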